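# Monotone Energy Trade-off Schedules

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study a known set of jobs on one speed scalable processor, with a convex power function and no static power. The objective is fractional weighted delay plus β times energy. The optimal schedule can react to a higher energy price β by spending more energy on some jobs, and we ask what it costs to rule this out. A family of schedules, one for each β, is monotone if raising β never makes any job advance sooner or run faster. We prove that the worst-case price of monotonicity is exactly e. For every such power function, every ε > 0 and every compact range of positive prices, some monotone family is within a factor e + ε of optimal at all prices in the range. No constant below e works for all power functions, even for unit jobs, and even if only the energy of each job must be monotone. For the power function $s^\alpha$, we show that a simple rule achieves the factor $(\alpha/(\alpha-1))^{\alpha-1}$ at all prices, and that this factor is tight for the rule.**

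***Keywords*—scheduling; energy; speed scaling; monotonicity; incremental optimization**

## 1. Introduction

Anyone who turns down a thermostat expects that no room will get warmer. A user who moves a laptop's power slider toward battery life has a similar expectation: tasks may take longer, but none should run faster or use more energy. Moving the slider toward performance should likewise delay no task. The expectation matters even more when tasks belong to different clients, each billed for its own energy.

Optimal schedules do not meet this expectation. Pruhs, Uthaisombut and Woeginger [1] studied the total delay of equal-size jobs under an energy budget, and observed that the optimal job speeds are not monotone in the budget. Barcelo, Cole, Letsios, Nugent and Pruhs [2] considered arbitrary jobs and power functions, with the objective of fractional weighted delay plus β times energy. They described the optimal schedule as the upper envelope of one line per job, and proved that the lines move continuously with β. They also noted that the lines do not move monotonically.

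The cause is easy to see. Suppose that a small, high priority job arrives some time after a large one. When energy is cheap, the large job is already gone, and the small job can be run slowly. When energy is expensive, the large job is still waiting, so the small job is hurried out of its way.

Both papers treat this behavior as a curiosity of the optimum. We ask whether it can be removed at a bounded cost: *how close to optimal can a slider be, at all of its settings, if every job must respond to it monotonically?* Our results are the following.

- For every convex power function without static power, and every compact range of positive prices, there is a monotone slider within a factor $e+\epsilon$ of optimal (Theorem 2). The factor does not depend on the jobs or on the range.
- For every $c<e$ there are a power function and an instance of unit jobs on which the factor $c$ is impossible, even if only the energy of each job must be monotone (Theorem 3). The answer is also $e$ for the total integer delay of unit jobs, the measure used in [1] (Corollary 1).
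- The *ratchet* runs each bit of work at the largest speed it receives in an optimal schedule at the current price or any higher one. For $P(s)=s^\alpha$ with $\alpha>1$, its worst-case ratio is exactly
$$C_\alpha=\left(\frac{\alpha}{\alpha-1}\right)^{\alpha-1}<e,$$
which is $9/4$ for the cube rule. Over all power functions its ratio is unbounded (Theorems 1 and 4).

The last result also measures the anomaly itself. For $P(s)=s^\alpha$, charge each job, at price β, for the most energy it receives in an optimal schedule at any price $\gamma\ge\beta$. The total is at most $C_\alpha$ times the optimal cost at β, and this constant is best possible.

All of our results are offline, and we make no claims about running time. We do not determine the best ratio among all monotone sliders for a fixed $\alpha$.

### 1.1. Related Results

The objective of delay plus energy was introduced in [3], and arbitrary power functions in [4]. For fractional weighted delay, polynomial time algorithms are given in [5] for discrete speeds and in [6] for continuous speeds. Many integer delay variants are NP-hard [6], [7]. These results concern one price or one budget at a time. We know of no earlier bound on the cost of making the schedules for different prices consistent with each other. The study of scheduling anomalies goes back to Graham [8].

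The closest work in technique is on incremental optimization, which seeks nested solutions for all budgets at once [9], [10], [11]. Chrobak, Kenyon, Noga and Young [10] reduce incremental medians to online bidding, where the optimal ratio is 4 for deterministic and $e$ for randomized strategies. They also observe that the randomization can be removed for fractional medians. Our Theorem 2 uses the folklore randomized doubling strategy described there, and our Theorem 3 ends with a variant of their duality argument. What we add is a derandomization that preserves both the times and the speeds of jobs, and an embedding of bidding into a stream of identical jobs.

The analysis of the ratchet combines the optimality conditions of [2] with the rising sun argument from Riesz's proof of the Hardy–Littlewood maximal theorem [12]. The constant $C_\alpha$ is that of Hardy's inequality with a negative exponent [13].

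## 2. Preliminaries

Job $j$ has release time $r_j\ge0$, work $p_j>0$, weight $w_j>0$ and density $d_j=w_j/p_j$. A *unit job* has $p_j=w_j=1$. The allowed speeds form an interval $[0,s_{\max}]$ or $[0,\infty)$. The power function $P$ is continuous, convex and nonnegative, with $P(0)=0$. Thus $P(s)/s$, the energy per unit of work, is nondecreasing. We exclude the trivial case in which arbitrarily high speeds are free.

A schedule measurably chooses a job and a speed at each time. It may preempt, and it completes all jobs in finite time. A *bit* of job $j$ is a pair $b=(j,x)$ with $0<x\le p_j$. Let $t_A(b)$ be the first time at which schedule $A$ has done $x$ units of work on $j$. Let $\sigma_A(b)$ be the speed at which $A$ processes $b$, which is defined for almost every $b$. We measure sets of bits by their work. The fractional weighted delay and the energy of $A$ are
$$Q(A)=\int d_j\,\bigl(t_A(b)-r_j\bigr)\,db,\qquad E(A)=\int\frac{P(\sigma_A(b))}{\sigma_A(b)}\,db,$$
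where $j$ is the job of $b$. We write $E_j(A)$ for the energy spent on job $j$. The cost of $A$ at price β is $Q(A)+\beta E(A)$. Its infimum over all schedules is $\mathrm{OPT}(\beta)$, which is positive.

Schedule $A$ *dominates* schedule $B$, written $A\succeq B$, if the following hold for every job:

- for every $t$, $A$ has done at least as much of the job by time $t$ as $B$ has;
- for every $\theta$, $A$ processes at least as much of the job at speeds above $\theta$ as $B$ does.

In this case every job has no larger a completion time, no larger a fractional delay, and no less energy in $A$ than in $B$.

A *slider* is a family of schedules $S_\beta$, one for each price in an interval. It has *ratio* $c$ if $S_\beta$ costs at most $c\cdot\mathrm{OPT}(\beta)$ at price β, for every β in the interval. It is *monotone* if $S_\beta\succeq S_\gamma$ whenever $\beta\le\gamma$. It is *energy monotone* if it meets the weaker condition that each $E_j(S_\beta)$ is nonincreasing in β.

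Order the jobs by nonincreasing density, breaking ties by release time and then by index. A schedule is *highest density first* (HDF) if, whenever it runs a job, it runs the first released and unfinished job in this order. Reassigning the speed profile of a schedule by HDF does not increase its delay [2].

Call $P$ *regular* if it is strictly convex and differentiable on $[0,\infty)$, with $P'(0)=0$ and $P'(s)\to\infty$. Following [2], we call $P'(s)$ the *hypopower* at speed $s$.

**Lemma 1** ([2]). *Let $P$ be regular. For each $\beta>0$ there are an optimal HDF schedule $O_\beta$ and numbers $q_j$ such that the speed $s_\beta(t)$ of $O_\beta$ satisfies*
$$P'(s_\beta(t))=\max\Bigl\{0,\ \max_{j:\,r_j\le t}\Bigl(q_j-\frac{d_j}{\beta}(t-r_j)\Bigr)\Bigr\},\tag{1}$$
*and a job is run only when its line attains the maximum.*

In [2] this is derived from a time-indexed program, and the same duality argument applies in continuous time. Let $h_q(t)$ be the right side of (1), and let $\Phi(h)=\max_s(hs-P(s))$. Every schedule costs at least $\beta D(q)$, where $D(q)=\sum_jq_jp_j-\int\Phi(h_q(t))\,dt$, and equality holds exactly when the stated conditions hold almost everywhere. The function $D$ is concave and tends to $-\infty$ as $|q|\to\infty$. At a maximizer, the first order condition divides the speed given by (1) among the jobs attaining the maximum, so that each receives its work. Reassigning this profile by HDF gives a schedule of cost $\beta D(q)$.

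We will build schedules by assigning speeds to bits. Given an assignment $\sigma$, let $G(\sigma)$ be the HDF schedule that runs each bit $b$ at speed $\sigma(b)$ and never idles while work is pending. The next lemma says that higher speeds cause no anomalies under a fixed priority order.

**Lemma 2.** *If $A$ is an HDF schedule and $\sigma\ge\sigma_A$, then $t_{G(\sigma)}(b)\le t_A(b)$ for every bit $b$. Hence $G(\sigma)\succeq A$.*

*Proof:* Let $b=(j,x)$ and $t=t_A(b)$. Let $H$ consist of the bits of jobs that precede $j$ in the order, together with the bits $(j,x')$ with $x'\le x$. Schedule $A$ runs $j$ at times arbitrarily shortly before $t$. So by time $t$ it has finished all bits of $H$ released before $t$.

Suppose that $G(\sigma)$ has not finished $b$ by time $t$. Let $u\le r_j$ be the earliest time such that $G(\sigma)$ works on $H$ throughout $(u,t)$. No bit of $H$ released before $u$ is pending at $u$. Therefore the bits of $H$ released in $[u,t)$ need more than $t-u$ time at speeds $\sigma$. But $A$ runs all of them within $[u,t]$ at speeds that are no larger, a contradiction. ■

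## 3. Ratcheting the Optimal Schedules

In this section we analyze the most direct repair of the optimal schedules. Section 3.1 defines it, section 3.2 proves a covering lemma, and section 3.3 bounds its cost for $P(s)=s^\alpha$. Throughout, $P$ is regular.

### 3.1. The Ratchet

Write $t_\gamma(b)$ and $\sigma_\gamma(b)$ for the time and speed of bit $b$ in $O_\gamma$. To define the speed of every bit, we take $P'(\sigma_\gamma(b))$ to be the value of its job's line at $t_\gamma(b)$. For a bit $b$ of job $j$, Lemma 1 then gives
$$P'(s_\gamma(t))\ \ge\ P'(\sigma_\gamma(b))-\frac{d_j}{\gamma}\bigl(t-t_\gamma(b)\bigr)\qquad\text{for all }t\ge r_j.\tag{2}$$

Fix β, and define the peak speed of a bit and the peak speed at a time by
$$\hat\sigma(b)=\sup_{\gamma\ge\beta}\sigma_\gamma(b),\qquad \hat s(t)=\sup_{\gamma\ge\beta}s_\gamma(t).$$
Both are measurable, because $\hat\sigma$ is nonincreasing along each job and $\hat s$ is nonincreasing between release times.

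Both are also bounded. If $O_\gamma$ reaches hypopower $z$, then by (1) its hypopower stays at least $z/2$ for a time of at least $z\beta/(2\max_jd_j)$. This bounds $z$, since $E(O_\gamma)\le \mathrm{OPT}(\gamma)/\gamma\le\mathrm{OPT}(\beta)/\beta$.

The *ratchet* is the slider $R_\beta=G(\hat\sigma)$. As $\hat\sigma$ is nonincreasing in β, Lemma 2 shows that the ratchet is monotone, and that $R_\beta\succeq O_\gamma$ for all $\gamma\ge\beta$. In particular, $E(R_\beta)$ is at least the *peak energy*
$$\hat E(\beta)=\sum_j\ \sup_{\gamma\ge\beta}E_j(O_\gamma).$$

### 3.2. Fast Times Require Fast Work

The same work may be run quickly at different times under different prices. It is therefore conceivable that $\hat s$ is large for a long time while $\hat\sigma$ is large on little work. We rule this out by constructing one queue that is busy whenever any of the optimal schedules is fast.

**Lemma 3.** *For every $\theta>0$,*
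$$\theta\cdot\bigl|\{t:\hat s(t)>\theta\}\bigr|\ \le\ \bigl|\{b:\hat\sigma(b)>\theta\}\bigr|.$$

*Proof:* Let $\Omega=\{b:\hat\sigma(b)>\theta\}$. Give the bits of $\Omega$, at their release times, to an auxiliary processor that runs at speed $\theta$ whenever it has work. It is busy for a total time of $|\Omega|/\theta$. It suffices to show that it is busy at each $t$ with $\hat s(t)>\theta$, other than release times.

Choose $\gamma\ge\beta$ with $s_\gamma(t)>\theta$. Let $u<t$ be the earliest time such that $s_\gamma>\theta$ on $(u,t]$. Suppose that $O_\gamma$ runs job $j$ at a time $t'\in(u,t)$. The line of $j$ is decreasing, so (1) gives $s_\gamma>\theta$ on all of $[r_j,t']$. Hence $r_j\ge u$.

Thus the work that $O_\gamma$ does in $(u,t)$ is released in $[u,t)$. This work belongs to $\Omega$ and exceeds $\theta(t-u)$. The auxiliary processor cannot have finished it by time $t$. ■

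### 3.3. The Cost of the Ratchet

We apply (2) to each bit at the time when $O_\beta$ runs it. If the bit has a high peak speed, then either $\hat s$ is high at that time, or the ratchet saves a corresponding amount of delay on the bit. Lemma 3 limits the first possibility.

**Theorem 1.** *Let $P(s)=s^\alpha$ on $[0,\infty)$, with $\alpha>1$. For every instance and every $\beta>0$,*
$$Q(R_\beta)+\beta E(R_\beta)\ \le\ Q(O_\beta)+C_\alpha\,\beta E(O_\beta).$$
*In particular, the ratchet has ratio $C_\alpha$ on $(0,\infty)$, and $\beta\hat E(\beta)\le C_\alpha\mathrm{OPT}(\beta)$.*

*Proof:* Write $R=R_\beta$ and $O=O_\beta$. Then $E(R)=\int\hat\sigma(b)^{\alpha-1}db$, which is finite. Multiplying the inequality of Lemma 3 by $\alpha\theta^{\alpha-2}$ and integrating over $\theta$ gives
$$\int\hat s(t)^\alpha\,dt\ \le\ \frac{\alpha}{\alpha-1}\,E(R).\tag{3}$$

Let $b$ be a bit of job $j$, and let $\gamma\ge\beta$. By Lemma 2, $t_R(b)\le t_\gamma(b)$ and $t_R(b)\le t_\beta(b)$. Hence
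$$\frac{t_\beta(b)-t_\gamma(b)}{\gamma}\le\frac{t_\beta(b)-t_R(b)}{\gamma}\le\frac{t_\beta(b)-t_R(b)}{\beta}.$$
Use this in (2) with $t=t_\beta(b)$, and take the supremum over $\gamma$:
$$\alpha\,\hat s(t_\beta(b))^{\alpha-1}\ \ge\ \alpha\,\hat\sigma(b)^{\alpha-1}-\frac{d_j}{\beta}\bigl(t_\beta(b)-t_R(b)\bigr).$$
Now integrate over all bits. Since $O$ processes work at rate $s_\beta(t)$, we obtain
$$\alpha\int\hat s(t)^{\alpha-1}s_\beta(t)\,dt\ \ge\ \alpha E(R)-\frac{Q(O)-Q(R)}{\beta}.\tag{4}$$

To bound the left side, we use the inequality $\alpha x^{\alpha-1}y\le(\alpha-1)x^\alpha+y^\alpha$. Take $x=\lambda\hat s(t)$ and $y=\lambda^{1-\alpha}s_\beta(t)$, where $\lambda^\alpha=(\alpha-1)/\alpha$. This gives
$$\alpha\,\hat s(t)^{\alpha-1}s_\beta(t)\ \le\ \frac{(\alpha-1)^2}{\alpha}\,\hat s(t)^\alpha+C_\alpha\, s_\beta(t)^\alpha.$$
By (3), the left side of (4) is therefore at most $(\alpha-1)E(R)+C_\alpha E(O)$. It follows that
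$$E(R)-\frac{Q(O)-Q(R)}{\beta}\le C_\alpha E(O),$$
which is the claim. ■

## 4. Arbitrary Power Functions

For general power functions the ratchet can be arbitrarily expensive, as we show in section 5.3. We therefore ratchet only a sparse sequence of schedules, whose energy budgets grow by factors of $e$. We then average over the shifts of this sequence. Section 4.1 explains how to take the average, and section 4.2 gives the construction.

### 4.1. Mixing Schedules

Averaging speed profiles changes the speed that each job experiences, so it need not preserve dominance. Instead we let the schedules take turns on the processor, each at its own speeds.

**Lemma 4.** *Fix an instance, an integer $m\ge1$ and $\eta>0$. There is a map $\mathrm{Mix}$ from $m$-tuples of schedules to schedules with the following properties.*

1. *The energy of $\mathrm{Mix}(A_0,\dots,A_{m-1})$ is the average of the $E(A_\xi)$. Its delay is at most the average of the $Q(A_\xi)$, plus $\eta$.*
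2. *If $A_\xi\succeq B_\xi$ for all $\xi$, then $\mathrm{Mix}(A_0,\dots,A_{m-1})\succeq\mathrm{Mix}(B_0,\dots,B_{m-1})$.*

*Proof:* Cut time into frames of length at most $\eta/\sum_jw_j$, so that every release time is a frame boundary. Cut each frame $[u,u+\ell)$ into $m$ equal slots. For $0\le v<\ell$, at time $u+(\xi\ell+v)/m$ we use the job and the speed that $A_\xi$ uses at time $u+v$.

That job is released by time $u$. For each job, slot $\xi$ accounts for a $1/m$ fraction of the work and the energy of $A_\xi$ in the frame. So the result is a feasible schedule with the average energy. Work moves only within its frame, which gives the bound on delay.

The work of a job done at speeds above $\theta$ is the average of the same quantity over the $A_\xi$. The work of the job done by time $t$ is the average, over $\xi$, of its work in $A_\xi$ by time $c_\xi(t)$. Here $c_\xi(t)$ is $m$ times the total time before $t$ that lies in slots numbered $\xi$. Since $c_\xi$ does not depend on the schedules, the second property follows. ■

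### 4.2. A Slider with Ratio Close to e

**Theorem 2.** *For every power function as in section 2, every instance, all $0<\beta_{\min}\le\beta_{\max}<\infty$ and every $\epsilon>0$, there is a monotone slider on $[\beta_{\min},\beta_{\max}]$ with ratio $e+\epsilon$.*

*Proof:* Fix a large integer $m$ and a small $\eta>0$, and let $\rho=e^{1/m}$. Define energy budgets $B_i=\rho^i\eta/\beta_{\max}$ for $i\ge0$. Let $F_i$ be the infimum of the delay over schedules with energy at most $B_i$, or $\infty$ if there are none. The sequence $F_i$ is nonincreasing and eventually finite. When $F_i<\infty$, choose an HDF schedule $A_i$ with $E(A_i)\le B_i$ and $Q(A_i)\le F_i+\eta$.

Let $k(\beta)$ be the smallest index $k$ that minimizes $F_k+\beta B_k$. Since the budgets increase, $k(\beta)$ is nonincreasing in β. Any energy $E\ge0$ satisfies $E\le B_i\le\rho E+B_0$ for some $i$. Hence, for $\beta\le\beta_{\max}$,
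$$F_{k(\beta)}+\beta B_{k(\beta)}\le\rho\,\mathrm{OPT}(\beta)+\eta.\tag{5}$$

For $0\le\xi<m$ and each $k$ with $F_k<\infty$, define
$$I_{\xi,k}=\{i\le k+m-1:\ i\equiv\xi \ (\mathrm{mod}\ m),\ F_i<\infty\},\qquad Z_{\xi,k}=G\Bigl(\max_{i\in I_{\xi,k}}\sigma_{A_i}\Bigr).$$
Our slider is
$$S_\beta=\mathrm{Mix}\bigl(Z_{0,k(\beta)},\dots,Z_{m-1,k(\beta)}\bigr).$$
The sets $I_{\xi,k}$ grow with $k$, so the slider is monotone by Lemmas 2 and 4.

Let $k=k(\beta)$. Each $I_{\xi,k}$ contains an index $i\ge k$. Lemma 2 then gives $Q(Z_{\xi,k})\le Q(A_i)\le F_k+\eta$, and so $Q(S_\beta)\le F_k+2\eta$.

The energy of a bit in $Z_{\xi,k}$ is at most the sum of its energies in the schedules $A_i$ with $i\in I_{\xi,k}$. The $m$ index sets are disjoint, and $\rho-1\ge1/m$. Therefore
$$E(S_\beta)\le\frac1m\sum_{i=0}^{k+m-1}B_i\le\frac{\rho^m}{m(\rho-1)}\,B_k\le e\,B_k.$$

By (5), the cost of $S_\beta$ is at most $e\rho\,\mathrm{OPT}(\beta)+(e+2)\eta$. Since $\mathrm{OPT}(\beta)\ge\mathrm{OPT}(\beta_{\min})>0$, the ratio is at most $e+\epsilon$ for large $m$ and small $\eta$. ■

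## 5. Lower Bounds

In this section we show that the constants in Theorems 1 and 2 cannot be improved. Section 5.1 constructs instances on which each increase in price causes the load to be averaged over a longer time scale. Section 5.2 uses them against all energy monotone sliders, and section 5.3 uses them against the ratchet.

All nonnegative speeds are allowed in this section. We write $\varphi(\tau)=\tau P(1/\tau)$ for the energy needed to run a unit job in time $\tau$. This function is convex and nonincreasing. We let $\varphi(0)$ be its limit at 0, which may be infinite.

### 5.1. Nested Streams

Fix positive integers $a_0,\dots,a_K$ and gaps $0<\tau_0\le\dots\le\tau_K$. Define
$$M_k=\sum_{i\le k}a_i,\qquad L_k=\sum_{i\le k}a_i\tau_i,\qquad \bar\tau_k=\frac{L_k}{M_k},\qquad \mathcal E_k=M_k\,\varphi(\bar\tau_k)+\sum_{i>k}a_i\,\varphi(\tau_i).$$

The instance is a sequence of unit jobs, each belonging to one of the classes $0,\dots,K$. A job of class $i$ is given an interval of length $\tau_i$, and is released at the start of it. The intervals of consecutive jobs are adjacent. For a large integer $N$, the sequence is built as follows.

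- A 0-block consists of $a_0$ jobs of class 0.
- A $k$-stretch consists of $N$ consecutive $k$-blocks.
- For $k\ge1$, a $k$-block is a $(k-1)$-stretch followed by a run of $N^ka_k$ jobs of class $k$.

The whole instance is one $K$-stretch. A $k$-block has $N^kM_k$ jobs and length $N^kL_k$. Writing $V=N^{K+1}$, the instance has $a_iV$ jobs of class $i$.

We use the prices $\beta_k=N^{k+1/2}$ for $0\le k\le K$. At price $\beta_k$, a delay as long as a $k$-block is negligible, while a delay as long as a $k$-stretch is prohibitive. Asymptotic notation refers to $N\to\infty$ with everything else fixed.

**Lemma 5.** *For each $k$, $\mathrm{OPT}(\beta_k)\le(\mathcal E_k+o(1))\beta_kV$. Further, suppose that for infinitely many $N$ we are given a schedule of cost at most $c\cdot\mathrm{OPT}(\beta_k)$ at price $\beta_k$. Suppose that the average energy of a class $i$ job in these schedules tends to $y_i$. Then $\sum_ia_iy_i\le c\,\mathcal E_k$, and there are $t_0,\dots,t_K\ge0$ with*
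$$y_i\ge\varphi(t_i)\ \text{ for all } i,\qquad\sum_{i\le k}a_it_i\le L_k,\qquad t_i\le\tau_i\ \text{ for } i>k.$$

*Proof:* Number the jobs of a $k$-block from 0. We claim that job $l$ is released at most $l\bar\tau_k$ after the start of the block. This is clear for $k=0$. For $k\ge1$ we have $\bar\tau_{k-1}\le\bar\tau_k\le\tau_k$. The claim follows by induction for the jobs of the initial stretch. For the final run, it follows by counting back from the end of the block.

We can therefore run the jobs of each $k$-block back to back, for time $\bar\tau_k$ each, and finish at the end of the block. We run each job of a class above $k$ in its own interval. This schedule has energy $\mathcal E_kV$. Every job completes within $O(N^k)=o(\beta_k)$ of its release. This proves the bound on $\mathrm{OPT}(\beta_k)$, and with it the inequality $\sum_ia_iy_i\le c\,\mathcal E_k$.

Now consider the given schedules. Call a bit *timely* if it is processed within $N^{k+3/4}$ of its release. The total delay is $O(\beta_kV)$, so only $O(VN^{-1/4})$ work is not timely. Let $W_i=(1-o(1))a_iV$ be the timely work of class $i$, and let $T_i$ be the time spent on it.

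There are $N^{K-k}$ $k$-stretches, of total length $L_kV$. Timely work of classes $0,\dots,k$ is processed within these stretches, each extended by $N^{k+3/4}$. Hence
$$\sum_{i\le k}T_i\le L_kV+N^{K+3/4}=(L_k+o(1))V.$$
For $i>k$, class $i$ forms $N^{K+1-i}\le N^{K-k}$ runs, of total length $a_i\tau_iV$. In the same way, $T_i\le(a_i\tau_i+o(1))V$.

By Jensen's inequality, class $i$ uses energy at least $W_i\,\varphi(T_i/W_i)$. It remains to pass to a subsequence on which each $T_i/W_i$ converges, and to let $t_i$ be the limit. ■

### 5.2. The Factor e is Necessary

We choose a processor on which speed 1 is free, and we let every class except class 0 arrive at rate 1. Class 0 then creates a fixed shortage of time. At price $\beta_k$, the shortage can be made up by hurrying any of the classes $0,\dots,k$, and the largest of these is the cheapest to hurry. At lower prices that class no longer helps, but an energy monotone slider must keep paying for it. This is the situation of a bidder who must pay for unsuccessful bids.

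**Theorem 3.** *For every $c<e$ there are a regular power function, an instance of unit jobs and a compact range of positive prices on which no energy monotone slider has ratio $c$.*

*Proof:* Fix $\rho>1$ and integers $K\ge1$ and $\Lambda\ge2$, and let $\delta=\ln\rho/\ln\Lambda$. We first use the convex, differentiable power function
$$P_\delta(s)=\begin{cases}0&s\le1,\\ s^{-\delta}(s-1)^{1+\delta}&s\ge1,\end{cases}$$
for which $\varphi(\tau)=\max\{0,1-\tau\}^{1+\delta}$. Take $a_i=\Lambda^i$, $\tau_0=1/2$, and $\tau_i=1$ for $i\ge1$. Then $L_k=M_k-1/2$ and $a_i^\delta=\rho^i$, so
$$\mathcal E_k=2^{-1-\delta}M_k^{-\delta}\le2^{-1-\delta}\rho^{-k}.$$

Suppose that for every $N$ there is an energy monotone slider on $[\beta_0,\beta_K]$ with ratio $c$. The average energy of a class $i$ job at price $\beta_k$ is bounded as $N$ grows. Pass to a subsequence on which these averages converge to limits $y_{k,i}$, and put
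$$z_{k,i}=2a_i\,y_{k,i}^{1/(1+\delta)}.$$
By energy monotonicity, $z_{k,i}$ is nonincreasing in $k$.

The numbers $t_i$ given by Lemma 5 at price $\beta_k$ satisfy $y_{k,i}^{1/(1+\delta)}\ge1-t_i$. Hence
$$\sum_{i\le k}z_{k,i}\ge2(M_k-L_k)=1.\tag{6}$$
Since $a_iy_{k,i}=2^{-1-\delta}\rho^{-i}z_{k,i}^{1+\delta}$, the lemma also gives $\sum_i\rho^{k-i}z_{k,i}^{1+\delta}\le c$. For $z\ge0$ we have $z^{1+\delta}\ge1+(1+\delta)(z-1)\ge z-\delta$. Therefore
$$\sum_{i=0}^K\rho^{k-i}z_{k,i}\le c',\qquad\text{where } c'=c+\delta(K+1)\rho^K.\tag{7}$$

We now add up these inequalities with suitable weights. Let $u_{l,i}=z_{l,i}-z_{l+1,i}\ge0$, with $z_{K+1,i}=0$. Let $g=\rho/(e\ln\rho)$, so that $x\le g\rho^{x-1}$ for all real $x$. Let $\mu_0=g$, and $\mu_k=g(1-1/\rho)$ for $k\ge1$, so that $\sum_{k\le l}\mu_k\rho^k=g\rho^l$. By (6) and (7),
$$
\begin{aligned}
K+1&\le\sum_k\sum_{i\le k}z_{k,i}=\sum_l\sum_{i\le l}(l-i+1)\,u_{l,i}\le\sum_{l,i}g\rho^{l-i}u_{l,i}\\
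&=\sum_k\mu_k\sum_i\rho^{k-i}z_{k,i}\le c'g\bigl(1+K(1-1/\rho)\bigr).
\end{aligned}
$$
Thus
$$c+\delta(K+1)\rho^K\ \ge\ \frac{K+1}{g\,\bigl(1+K(1-1/\rho)\bigr)}.\tag{8}$$

As $K\to\infty$, the right side of (8) tends to $e\ln\rho/(\rho-1)$, which tends to $e$ as $\rho\to1$. Choose $\rho$ and $K$ so that the right side exceeds $c$. Then choose $\Lambda$ so large that (8) fails. For some $N$, the assumed slider does not exist.

Finally, replace $P_\delta$ by the regular function $P_\delta(s)+\kappa s^3$ with $\kappa>0$. This only increases $\varphi$, so (6) still holds. It changes each $\mathcal E_k$ by $O(\kappa)$, which adds $O(\kappa)$ to the left side of (8). For small $\kappa$ the contradiction remains. ■

Both halves of the argument carry over to the quality of service measure of [1].

**Corollary 1.** *For unit jobs, Theorems 2 and 3 also hold when $Q$ is the total integer delay, that is, the sum over jobs of completion time minus release time.*

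*Proof:* The upper bound in Lemma 5 bounds the integer delay, and integer delay is at least fractional delay. So Lemma 5 and Theorem 3 are unchanged.

For Theorem 2, we may take each $A_i$ to run the jobs in order of release, each at a constant speed. Then the schedules $Z_{\xi,k}$ have this form too. In place of Mix, run each job $j$ at constant speed for time $x_j$, the average of its processing times in the $m$ schedules, in order of release and without needless idling. With the jobs numbered in this order, job $j$ completes at time $\max_{i\le j}(r_i+x_i+\dots+x_j)$ and uses energy $\varphi(x_j)$. Both are convex in the processing times, so delay and energy are at most their averages. Averaging preserves the coordinatewise order of processing times, so Lemma 2 gives monotonicity. ■

### 5.3. The Ratio of the Ratchet

At price $\beta_k$, the optimal schedule runs the classes $0,\dots,k$ at essentially one common speed. So class $k$ is at some price run at speed about $1/\bar\tau_k$, although speed $1/\tau_k$ suffices for it at the lowest price. This turns the peak energy into the left side of Hardy's inequality.

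**Theorem 4.** *For $P(s)=s^\alpha$ with $\alpha>1$, the supremum of $\beta\hat E(\beta)/\mathrm{OPT}(\beta)$ over instances and prices is $C_\alpha$. Over all regular power functions the supremum is infinite. Both statements hold for unit jobs.*

*Proof:* Let $P$ be regular, so that $\varphi$ is strictly convex. Apply Lemma 5 with $c=1$ to the schedules $O_{\beta_k}$, along any subsequence on which the average energies converge. For $i>k$ we have $y_i\ge\varphi(\tau_i)$. Hence
$$\sum_{i\le k}a_i\varphi(t_i)\le M_k\,\varphi(\bar\tau_k),\qquad\sum_{i\le k}a_it_i\le M_k\bar\tau_k.$$
The tangent to $\varphi$ at $\bar\tau_k$ has nonpositive slope, and it lies strictly below $\varphi$ at every other point. So these two inequalities force $t_i=\bar\tau_k$ for all $i\le k$. In particular, $y_k\ge\varphi(\bar\tau_k)$.

Charging each class $k$ its energy in $O_{\beta_k}$, we obtain
$$\liminf_{N\to\infty}\frac{\beta_0\hat E(\beta_0)}{\mathrm{OPT}(\beta_0)}\ \ge\ \frac{\sum_ka_k\,\varphi(\bar\tau_k)}{\sum_ka_k\,\varphi(\tau_k)}.\tag{9}$$

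For $P(s)=s^\alpha$ we have $\varphi(\tau)=\tau^{1-\alpha}$. Take $a_k=1$ and $\tau_k=(k+1)^{1/(\alpha-1)}$. Then $\bar\tau_k/\tau_k\to(\alpha-1)/\alpha$ as $k\to\infty$, and so $\varphi(\bar\tau_k)/\varphi(\tau_k)\to C_\alpha$. Since $\sum_k\varphi(\tau_k)=\sum_k1/(k+1)$ diverges, the right side of (9) tends to $C_\alpha$ as $K\to\infty$. Theorem 1 gives the matching upper bound.

For the second statement, take $P(s)=P_\delta(s)+\kappa s^3$, $a_k=2^k$, $\tau_0=1/2$, and $\tau_k=1$ for $k\ge1$. As $\kappa\to0$, the right side of (9) tends to $\sum_ka_kM_k^{-1-\delta}$. Since $M_k<2a_k$, this exceeds $(K+1)/2$ for small $\delta>0$, and $K$ is arbitrary. ■

Consider an energy monotone slider on $(0,\infty)$ that gives every job at least as much energy as the optimal schedule does. It uses energy at least $\hat E(\beta)$ at price β. So for $P(s)=s^\alpha$, the ratchet has the best worst-case ratio among such sliders. For general power functions, no such slider has a universally bounded ratio.

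## 6. Open Questions

**Question 1:** *What is the best ratio of a monotone slider for $P(s)=s^\alpha$?* For the cube rule we know only that it lies between $1.07$ and $9/4$. For the lower bound, apply Lemma 5 with $K=1$, $a_0=a_1=1$, $\tau_0=1$ and $\tau_1=3$, and let $t$ be the value of $t_1$ at price $\beta_1$. The ratio at $\beta_1$ is at least $2(t^{-2}+(4-t)^{-2})$. By energy monotonicity, the ratio at $\beta_0$ is at least $0.9(1+t^{-2})$. The first expression exceeds $1.07$ if $t\ge2.3$, and the second does if $t\le2.3$.

**Question 2:** *What is the price if only the progress of each job must be monotone?* Theorem 2 gives the upper bound $e$. Our lower bound relies on the monotonicity of energy, so the answer could be smaller.

**Question 3:** *Is there a constant competitive online algorithm whose schedules are monotone in β?* Both of our constructions use the whole instance. An online algorithm must fix the speed of a bit before it sees the jobs that the bit would have met at a higher price.

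**Question 4:** *What is the price for integer delay with arbitrary job sizes?* Lemma 4 does not extend to this measure, because a job in the mixture completes only when all $m$ of its parts do. It would be interesting to know whether the deterministic bidding constant 4 appears here.
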